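# When is the skewed kernel quantile estimator a quantile function?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sayah and Almi reduced the bias of the kernel quantile estimator by averaging three of its tangent lines. We ask whether the resulting curve is still nondecreasing on $[ah,1-ah]$, where $h\to0$, $nh\to\infty$ and the constant $a$ keeps the smoothing window inside $[0,1]$. For the kernels $c_r(1-t^2)_+^r$, $r=1,2,\dots$, we find a finite critical tail index $\gamma^*$. For smooth populations with von Mises tails, the probability of monotonicity tends to zero if a tail index exceeds $\gamma^*$. If both indices lie in $[-1,\gamma^*)$, we give a necessary and sufficient bandwidth condition for this probability to tend to one, and an explicit asymptotic formula for it when $r\ge2$. For an arbitrary population and $h_{n+1}/h_n\to1$, the probability can stay away from zero only under a moment condition determined by $\gamma^*$. For the Epanechnikov kernel on the largest such interval, this condition forces bounded support.

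**Keywords:** quantile function; kernel estimation; skewing; monotonicity; tail index; Erdős–Rényi law

**Mathematics Subject Classification:** 62G05, 62G20, 62G32

## 1. Introduction

An estimated quantile function describes a distribution only if it is nondecreasing. Let $X_1,\dots,X_n$ be independent with distribution function $F$ and quantile function

$$Q(p)=\inf\{x:F(x)\ge p\},\qquad 0<p<1.$$

The sample quantile function $Q_n$ equals the order statistic $X_{(i)}$ on $((i-1)/n,i/n]$. Given a symmetric density $k$ with moments $\mu_j$ and a bandwidth $h=h_n$, the kernel quantile estimator is

$$\tilde Q_n(p)=\frac1h\int_0^1Q_n(u)\,k\Big(\frac{p-u}{h}\Big)du.$$

It was introduced by Parzen [1], and its mean squared error was studied by Falk [2] and by Sheather and Marron [3]. Its bias has order $h^2$. For every sample it is nondecreasing wherever the window lies inside $[0,1]$.

Choi and Hall [4] introduced skewing, which lowers bias by evaluating a local fit away from its centre. Cheng et al. [5] used it in density estimation, where their version preserves positivity. Kim et al. [6] applied it to the tangent lines of a kernel density estimator. Sayah and Almi [7] carried this construction over to quantiles:

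$$\hat Q_n(p)=\frac{\tilde Q_n(p)+\alpha\sum_{\pm}\big[\tilde Q_n(p\pm\varphi h)\mp\varphi h\,\tilde Q_n'(p\pm\varphi h)\big]}{1+2\alpha},\qquad \varphi^2=\frac{1+2\alpha}{2\alpha}\mu_2,\quad \alpha>0.\tag{1.1}$$

They obtained a smoothing bias of order $h^4$. They also recommended large $\varphi$ and remarked that the estimator performs poorly in the tails.

Each tangent line in (1.1) is nondecreasing, and the combination is convex. However, the points of tangency move with $p$, so $\hat Q_n$ can decrease. We ask for which kernels, bandwidths and populations this happens.

We know of no earlier answer, for skewing or for other higher-order kernel quantile estimators. Chernozhukov et al. [8] repair nonmonotone curves by rearrangement. Franguridi [9] and Jacobsen and Neumeyer [10] study boundary-corrected estimators of $Q'$. Uniform consistency for $Q'$ gives sufficient conditions for monotonicity, but does not locate a threshold.

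The closest probabilistic work concerns the Erdős–Rényi law [11]. Its functional form [12] predicts the leading term of our bandwidth threshold on a fixed interval. Its second-order term for unweighted sums was found in [13]. Chan and Loh [14] obtained precise approximations for weighted scans of Poisson processes, and they too distinguish continuous from discontinuous weights. We borrow exponential tilting from this literature.

The aim of this paper is to determine the bandwidth threshold and a second threshold that comes from the tails of $F$. Section 2 does this for general signed kernels, specializes the result to (1.1), and proves a converse for arbitrary $F$. Section 3 treats the examples of [7], and Section 4 concludes.

## 2. Main results

We consider estimators of the form

$$\hat Q_n(p)=\frac1h\int_0^1Q_n(u)\,L\Big(\frac{p-u}{h}\Big)du.$$

The estimator (1.1) corresponds to

$$L(t)=\frac{k(t)+\alpha\,(k-\varphi k')(t+\varphi)+\alpha\,(k+\varphi k')(t-\varphi)}{1+2\alpha}.\tag{2.1}$$

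Throughout, $h\to0$ and $m=nh\to\infty$. The positive constants $c,C$ may change from line to line, and $L_+,L_-$ are the positive and negative parts of $L$. We use two conditions.

**(K)** $L$ is even, vanishes outside $(-A,A)$, has integral one, and is negative on some interval. It has finitely many pieces, each of class $C^2$ up to its endpoints. At a jump, $L$ equals one of its one-sided limits.

**(F)** $Q\in C^2(0,1)$, $q=Q'>0$, and for some real $\gamma_0,\gamma_1$,

$$\lim_{u\to0}\frac{uq'(u)}{q(u)}=-1-\gamma_0,\qquad \lim_{u\to1}\frac{(1-u)q'(u)}{q(u)}=1+\gamma_1.$$

These are the von Mises conditions, and $\gamma_0,\gamma_1$ are the extreme value indices of the two tails.

Fix $a\ge A$ and let

$$M_n=\{\hat Q_n\text{ is nondecreasing on }[ah,1-ah]\}.$$

The choice $a=A$ gives the largest interval on which the window is not truncated.

The tails enter through

$$\Psi_\gamma(x)=\int_{-A}^{A}L(t)(x+t)^{-1-\gamma}dt.$$

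Call $\gamma$ *unsafe* if $\Psi_\gamma(x)<0$ for some $x>a$. Call it *safe* if $0<\Psi_\gamma(x)\le\infty$ for all $x\ge a$ and

$$L_-(t)\le C(a-|t|)^\rho\quad(|t|<a)\qquad\text{for some }\rho\ge0\text{ with }\rho>\gamma.\tag{2.2}$$

Condition (2.2) is automatic when $a>A$.

The bandwidth enters through

$$I=\max_{0\le\theta<1/\sup L_-}\int\log(1+\theta L(t))\,dt.$$

The integral is strictly concave in $\theta$. Its derivative is $1$ at zero and tends to $-\infty$ at the other end, because $L$ is piecewise Lipschitz. Hence $I>0$ and the maximizer, henceforth $\theta$, is interior. With $\omega=1/(1+\theta L)$ we have $\int L\omega=0$. Put $v=\int L^2\omega^2$, $w=\int (L')^2\omega^2$ and

$$\kappa_m=\begin{cases}\dfrac{\sqrt{w/v}}{2\pi m}\,e^{-Im}&\text{if }L\text{ is continuous},\\[2mm] m^{-1/2}e^{-Im}&\text{otherwise}.\end{cases}$$

**Theorem 2.1.** *Assume (K) and (F).*

*(a) If $\gamma_0$ or $\gamma_1$ is unsafe, then $P(M_n)\to0$.*

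*(b) If both are safe and $L$ is continuous, then*

$$P(M_n)=\exp\Big(-\frac{\sqrt{w/v}}{2\pi h}\,e^{-Inh}\Big)+o(1).$$

*(c) If both are safe and $L$ has a jump, then*

$$1-Cn\kappa_m-o(1)\le P(M_n)\le e^{-cn\kappa_m}+o(1).$$

The proof rests on a lemma about moving sums.

**Lemma 2.1.** *Assume (K). Let $E_i$, $i\in\mathbb Z$, be independent standard exponential variables, and let*

$$S(y)=\sum_iL\Big(\frac{y-i}{m}\Big)E_i.$$

*Let $m\to\infty$ and $z\to0$, and let $J$ be an interval of length $T$ with $T/m\to\infty$. Put $P_J=P(S\ge z\text{ a.e. on }J)$. If $L$ is continuous, then $P_J=e^{-T\kappa_m}+o(1)$. Otherwise $1-CT\kappa_m\le P_J\le e^{-cT\kappa_m}$ for large $m$.*

*Proof.* We use two facts about log-concave densities. On the line, such a density is bounded by the reciprocal of its standard deviation. If log-concave densities $f_j$ on $\mathbb R^d$ converge weakly to a nondegenerate normal density $f$, then $\sup_xe^{|x|}|f_j(x)-f(x)|\to0$ [15, Proposition 2]. Both facts apply to linear images of independent exponential variables.

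*Step 1: tilting.* Write $L_i=L((y-i)/m)$. Under $P_y$, let the $E_i$ be independent exponentials with means $1/(1+\theta L_i)$. Then

$$\frac{dP}{dP_y}=e^{\theta S(y)+\Lambda(y)},\qquad \Lambda(y)=-\sum_i\log(1+\theta L_i).$$

For compactly supported $g$ of bounded variation, $\sum_ig((y-i)/m)=m\int g+O(1)$. The error is $O(1/m)$ if $g$ is also Lipschitz with a derivative of bounded variation. Thus $\Lambda(y)=-Im+O(1)$, with error $o(1)$ for continuous $L$.

Under $P_y$, Lyapunov's theorem gives $S(y)/\sqrt m\Rightarrow N(0,v)$, uniformly in $y$. The densities therefore converge as well, and

$$P(S(y)<z)\asymp m^{-1/2}e^{-Im}.\tag{2.3}$$

Now take finitely many weights $l_i\in[\inf L,\sup L]$ with $\sum l_i^2\ge cm$. Tilting with these weights and using the density bound gives

$$P\Big(\sum l_iE_i<z\Big)\le Cm^{-1/2}\prod_i(1+\theta l_i)^{-1}.\tag{2.4}$$

*Step 2: kernels with a jump.* Let $l_i$ be the infimum of $L((y'-i)/m)$ over $y'\in[y,y+1]$. Then $\sum|l_i-L_i|\le C$, so (2.4) gives $P(\inf_{[y,y+1]}S<z)\le C\kappa_m$. Summing over unit intervals proves the lower bound on $P_J$.

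For $0\le\tau\le1$, strong concavity of the logarithm and the presence of a jump give

$$\int\log\Big(1+\theta\,\frac{L(t)+L(t+\tau)}2\Big)dt\ge I+c\int(L(t+\tau)-L(t))^2dt\ge I+c\tau.$$

Applying (2.4) to $(S(y)+S(y+d))/2$, we obtain

$$P(S(y)<z,\ S(y+d)<z)\le C\kappa_me^{-cd},\qquad 0\le d\le m.$$

In an interval of length $m$, choose $\lfloor m\rfloor$ points at unit spacing that avoid the possible jumps of $S$. Let $N$ count those at which $S<z$. By (2.3), $EN\ge cm\kappa_m$, while $EN^2\le Cm\kappa_m$. Hence $P(N>0)\ge cm\kappa_m$. The interval $J$ contains at least $cT/m$ such intervals more than $2Am$ apart, and $S$ is independent across them. This proves the upper bound.

*Step 3: crossings for continuous kernels.* A *downcrossing* is a point $y$ with $S(y)=z$ and $S'(y)<0$. On any unit interval there is an index $j$ with $L_j\ge c$ throughout. There $S(y)=z$ is equivalent to

$$E_j=\xi(y):=\Big(z-\sum_{i\ne j}L_iE_i\Big)\Big/L_j,$$

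and at such a point $S'(y)=-L_j\xi'(y)$. Condition on the other $E_i$ and apply the area formula to the Lipschitz function $\xi$. Almost surely, $S'$ exists and is nonzero at all solutions of $S=z$. Moreover, the downcrossings at which an event $H_y$ occurs have the Rice intensity

$$e^{\theta z+\Lambda(y)}\,E_y\big[S'(y)_-1_{H_y}\mid S(y)=z\big]f_y(z),\tag{2.5}$$

where $f_y$ is the $P_y$-density of $S(y)$. The product of the last two factors is computed as follows: set $E_j=\xi(y)$, multiply by $L_j^{-1}$ times the $P_y$-density of $E_j$ at $\xi(y)$, and integrate over the other variables. This multiplier is at most $Ce^{-c\xi(y)}1_{\{\xi(y)>0\}}$.

Since $L$ is continuous, $\int L'\omega=\int LL'\omega^2=0$. Thus, under $P_y$, the vector $(S(y)/\sqrt m,\sqrt m\,S'(y))$ converges to $N(0,\operatorname{diag}(v,w))$. By the weighted convergence of densities, the intensity of all downcrossings is, uniformly in $y$,

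$$(1+o(1))\,\frac{e^{-Im}}{m}\,\frac1{\sqrt{2\pi v}}\sqrt{\frac{w}{2\pi}}=(1+o(1))\kappa_m.\tag{2.6}$$

For the same reason, those with $|S'(y)|\le m^{-2/3}$ have intensity $o(\kappa_m)$.

*Step 4: downcrossings are isolated.* Put $B=2A+2$. Call a downcrossing $y$ *fresh* if $S>z$ on $[y-Bm,y)$. We show that fresh downcrossings also have intensity $(1+o(1))\kappa_m$.

Let $D(\tau)=\int L(t-\tau)\omega(t)\,dt$. For $\tau\ne0$, strict concavity gives

$$0=\int\big[\log(1+\theta L(t-\tau))-\log(1+\theta L(t))\big]dt<\theta D(\tau).$$

Also $D'(0)=0$, and $D''(\tau)=-\int L'(t)\omega'(t+\tau)\,dt$ is continuous with $D''(0)=\theta w>0$. So $D'(\tau)\ge c\tau$ on some interval $[0,\delta]$.

Let $S_0$ be $S$ without its $j$th term. Outside an event of $P_y$-probability $O(e^{-cm^{1/4}})$, the following hold:

1. $E_i\le m^{1/4}$ for all $i\ne j$ with $|i-y|\le(A+B+1)m$;
2. $S_0(y-d)\ge cm$ for all integers $d\in[\delta m-1,Bm]$;
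3. $m\,(S_0'(y)-S_0'(y-d))\ge-m^{1/4}$ for all integers $d\in[0,\delta m]$.

Item 1 is a union bound. Item 2 follows from Bernstein's inequality, since the mean is $mD(d/m)+O(1)$. The variable in item 3 has the form $\sum b_iE_i$ with $|b_i|\le C$ and $\sum b_i^2\le C(d+1)$, because $L'$ has bounded variation. Its mean is $mD'(d/m)+O(1)\ge cd-C$. Hence $E_y\exp(-s\sum b_iE_i)\le C$ for a small fixed $s>0$, and Markov's inequality applies.

Suppose that items 1–3 hold, that $E_j=\xi(y)\le m^{1/4}$, and that $S'(y)<-m^{-2/3}$. Both $S$ and $mS'$ then oscillate by $O(m^{1/4})$ over unit intervals, and their $j$th terms are $O(m^{1/4})$. Therefore $S>z$ on $[y-Bm,y-\delta m]$, and $S'\le S'(y)+O(m^{-3/4})<0$ a.e. on $[y-\delta m,y]$. So $y$ is fresh.

By the Cauchy–Schwarz inequality and the bound on the multiplier, the cases where an item fails or $\xi(y)>m^{1/4}$ contribute $O(e^{-Im-cm^{1/4}})=o(\kappa_m)$ to (2.5). This proves the claim.

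*Step 5: Poisson approximation.* Cut $J$ into blocks of length $m$ and one shorter remainder. Let $Z_b\in\{0,1\}$ count the fresh downcrossings in block $b$, so that $EZ_b=(1+o(1))m\kappa_m$. Each $Z_b$ is independent of the family of all blocks beyond a bounded number of neighbours.

If two distinct blocks are at distance at most $2Am$, then $Z_bZ_{b'}=0$. Otherwise their downcrossing counts are independent, and $EZ_bZ_{b'}=O((m\kappa_m)^2)$ by (2.6).

Put $\lambda=\sum EZ_b$. The Chen–Stein bound [16, Theorem 1] states that $|P(\sum Z_b=0)-e^{-\lambda}|\le(b_1+b_2)/\lambda$. Here $b_1$ sums $EZ_b\,EZ_{b'}$ over neighbouring pairs, including $b=b'$, and $b_2$ sums $EZ_bZ_{b'}$ over distinct neighbouring pairs. In our case the bound is $O(m\kappa_m)=o(1)$.

By (2.3) and (2.6), with probability $1-o(1)$ we have $S>z$ on the remainder and on the initial segment of $J$ of length $Bm$. On that event, $S$ falls below $z$ in $J$ exactly when some $Z_b=1$, because the first crossing is fresh. Since $\lambda=(1+o(1))T\kappa_m$, the lemma follows. □

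*Proof of Theorem 2.1.* Write $X_i=Q(U_i)$ with $U_i$ uniform, and let $G_n$ be the empirical distribution function of the $U_i$. The estimator is Lipschitz, and for almost every $p\in(Ah,1-Ah)$,

$$h\hat Q_n'(p)=\sum_{i=1}^{n-1}L\Big(\frac{np-i}{m}\Big)(X_{(i+1)}-X_{(i)})=\int_{(0,1)}L\Big(\frac{p-G_n(u)}h\Big)dQ(u).\tag{2.7}$$

Put $V_n(s)=G_n(hs)/h$. By Chebyshev's inequality and monotonicity,

$$V_n(s)\to s\quad\text{in probability, uniformly on bounded sets.}\tag{2.8}$$

Neither (2.7) nor (2.8) uses (F).

*Step 1: the ends.* By reflection it suffices to treat the lower tail. Let $\gamma=\gamma_0$. From (2.7),

$$\frac{\hat Q_n'(xh)}{q(h)}=\int_0^{1/h}L(x-V_n(s))\,\frac{q(hs)}{q(h)}\,ds.$$

By (F), $q(hs)/q(h)\to s^{-1-\gamma}$ locally uniformly on $(0,\infty)$. Fix $x_1>a$ and $\eta>0$. Since $L$ has bounded variation, (2.8) shows that the integral over $s\ge\eta$ converges in probability, uniformly in $x\in[a,x_1]$, to

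$$\int_\eta^\infty L(x-s)s^{-1-\gamma}ds.\tag{2.9}$$

If $x>A+2\eta$, then (2.9) equals $\Psi_\gamma(x)$, and the integral over $s<\eta$ vanishes with probability tending to one. Since $\Psi_\gamma$ is continuous on $(A,\infty)$, this proves (a).

Now let $\gamma$ be safe. Expression (2.9) is at least

$$\int_\eta^\infty L_+(x-s)s^{-1-\gamma}ds-\int_0^\infty L_-(x-s)s^{-1-\gamma}ds.$$

This is continuous in $x$ by (2.2), and it increases to $\Psi_\gamma(x)>0$ as $\eta\downarrow0$. By compactness, it exceeds a fixed $c>0$ on $[a,x_1]$ for all small $\eta$.

Take $0<\delta<\rho-\gamma$. For $s\le1$ and small $h$, (F) gives $q(hs)/q(h)\le s^{-1-\gamma-\delta}$, and (2.2) gives $L_-(x-V_n(s))\le CV_n(s)^\rho$. Also $\sup_sV_n(s)/s=O_P(1)$, by the maximal inequality for the reverse martingale $G_n(u)/u$. So the integral over $s<\eta$ is at least $-O_P(1)\eta^{\rho-\gamma-\delta}$. Letting $n\to\infty$ and then $\eta\to0$, we find that $\hat Q_n$ increases on $[ah,x_1h]$ with probability tending to one, for each fixed $x_1$.

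*Step 2: reduction to moving sums.* Represent the uniform spacings as $E_i/(E_0+\dots+E_n)$, $0\le i\le n$. By (2.7) and the mean value theorem, $\hat Q_n'(y/n)$ has the sign of

$$\sum_iL\Big(\frac{y-i}m\Big)\chi_iE_i,\qquad \chi_i=\frac{q(\zeta_i)}{q(\zeta_{\lfloor y\rfloor})},\quad \zeta_i\in[U_{(i)},U_{(i+1)}].\tag{2.10}$$

Let $W_-$, $W$ and $W_+$ be the sums of the $E_i$ to the left of, inside, and to the right of the window $|i-y|\le Am$. Condition (F) gives $|q'/q|\le C/(u(1-u))$. Hence, inside the window,

$$|\log\chi_i|\le CW(1/W_-+1/W_+).\tag{2.11}$$

Passing to subsequences, we may assume that one of three cases holds for all $n$: $Im\le\frac34\log n$, or $\frac34\log n<Im\le2\log n$, or $Im>2\log n$.

*Step 3: the centre.* Suppose $Im\le2\log n$, and let $J=[\sqrt n,n-\sqrt n]$. With probability tending to one, $W\le C\log^2n$ and $W_\pm\ge\sqrt n/4$ for all $y\in J$. Then (2.10) differs from $S(y)$ by at most $n^{-1/3}$.

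Lemma 2.1 with $z=\pm n^{-1/3}$ now gives (b) and (c) for monotonicity on $[n^{-1/2},1-n^{-1/2}]$. In the first case $n\kappa_m\to\infty$, so $P(M_n)\to0$, and that case is finished.

*Step 4: the remaining levels.* Suppose $Im>\frac34\log n$. With probability tending to one, $W\le Cm$ for all windows, and $W_\pm\ge(x_1-A)m/2$ whenever $x_1m\le y\le n-x_1m$. Given $\varepsilon>0$, (2.11) lets us fix $x_1$ so large that $|\chi_i-1|\le\varepsilon$ for these $y$. A negative value of (2.10) then implies

$$\sum_i(L-\varepsilon|L|)\Big(\frac{y-i}m\Big)E_i<0.$$

Replace the weights by their infima over a unit interval and apply Markov's inequality with exponent $-\theta$. For small $\varepsilon$, the probability that this happens somewhere in that interval is at most $Ce^{-3Im/4}$.

In the second case only $O(\sqrt n)$ unit intervals lie outside $J$, and $\sqrt n\,n^{-9/16}\to0$. In the third case we sum over all $O(n)$ intervals. Then $n\cdot n^{-3/2}\to0$, and also $n\kappa_m\to0$. Together with Steps 1 and 3, this proves (b) and (c). □

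We now return to skewing. Let $k(t)=c_r(1-t^2)_+^r$ with an integer $r\ge1$. This is the Epanechnikov kernel for $r=1$ and the biweight for $r=2$. The kernel (2.1) satisfies (K) with $A=1+\varphi$, and it is continuous exactly when $r\ge2$. Near the ends of its support the derivative term dominates:

$$L(t)\sim-c\,(A-|t|)^{r-1}\qquad(|t|\uparrow A).\tag{2.12}$$

**Theorem 2.2.** *For this kernel, every $\alpha>0$ and every $a\ge1+\varphi$, the equation $\Psi_\gamma(a)=0$ has exactly one root $\gamma^*\in(-1,\infty)$. Indices in $[-1,\gamma^*)$ are safe, and indices above $\gamma^*$ are unsafe. Moreover:*

*(i) If $a=1+\varphi$, then $\gamma^*<0$ for $r=1$, and $0<\gamma^*<r-1$ for $r\ge2$.*

*(ii) If $a=1+\varphi$ and $r$ is fixed, then $\gamma^*\to0$ as $\varphi\to\infty$.*

*(iii) If $r$ and $\alpha$ are fixed, then $\gamma^*\sim ay_\alpha/\varphi$ as $a\to\infty$, where $y_\alpha>0$ solves $y\sinh y-\cosh y=1/(2\alpha)$.*

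*Proof.* Put $\ell_j=\int t^jL(t)\,dt$ and $d_j=\mu_{2j}/(2j)!$. From (2.1),

$$\int e^{zt}L(t)\,dt=\Big(\sum_{j\ge0}d_jz^{2j}\Big)\frac{1+2\alpha(\cosh\varphi z-\varphi z\sinh\varphi z)}{1+2\alpha}.\tag{2.13}$$

The second factor is $1-d_1z^2-\cdots$, and all its further even coefficients are negative. For $j\ge2$ we have $d_j/d_{j-1}=1/(2j(2j+2r+1))<d_1$. Therefore $\ell_2=0$, and $\ell_{2j}<0$ for all $j\ge2$. For $x>A$, the binomial series gives

$$x^{1+\gamma}\Psi_\gamma(x)=1+\sum_{j\ge2}\binom{\gamma+2j}{2j}\frac{\ell_{2j}}{x^{2j}}.\tag{2.14}$$

For $\gamma\ge-1$ this extends to $x=A$ by monotone convergence. By (2.12), the value at $A$ is finite exactly when $\gamma<r-1$.

The right side of (2.14) equals $1$ at $\gamma=-1$. For $\gamma\ge-1$ it is nondecreasing in $x$, and where finite it is continuous and strictly decreasing in $\gamma$. It tends to $-\infty$ as $\gamma\to\infty$ if $x>A$, and as $\gamma\uparrow r-1$ if $x=A$. This gives the root $\gamma^*$ and the classification of indices, with $\rho=r-1$ in (2.2) when $a=A$. It also gives $\gamma^*<r-1$ for $a=A$.

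Let $H(y)=\int k(t)(y+t)^{-1-\gamma}dt$. For $-1<\gamma<r-1$, integration by parts gives

$$(1+2\alpha)\Psi_\gamma(A)=H(1+\varphi)+\alpha\big[H(1)+\varphi H'(1)\big]+\alpha\big[H(1+2\varphi)-\varphi H'(1+2\varphi)\big].\tag{2.15}$$

Here $H'<0$, $\alpha=\mu_2/(2(\varphi^2-\mu_2))$ and $\mu_2=1/(2r+3)$.

Take $r\ge2$ and $\gamma=0$. The last bracket is positive, and Jensen's inequality gives $H(1+\varphi)\ge1/(1+\varphi)$. Beta integrals give

$$H(1)+\varphi H'(1)=\frac{2r+1}{2(r-1)}\Big(\frac{r-1}r-\varphi\Big).$$

If this is negative, then $\varphi>1/2$. Since $\mu_2<1/4$, its absolute value multiplied by $\alpha$ is then less than

$$\frac{\varphi-1/2}{4(\varphi^2-1/4)}=\frac1{4\varphi+2}<\frac1{1+\varphi}.$$

So $\Psi_0(A)>0$, which completes (i).

As $\varphi\to\infty$, (2.15) gives

$$\varphi\Psi_\gamma(A)=(1+o(1))\varphi^{-\gamma}+\tfrac12\mu_2H'(1)+o(1).$$

This is eventually positive for $-1<\gamma<0$ and eventually negative for $0<\gamma<r-1$. Together with (i), this proves (ii).

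Finally, put $\gamma=za$ with $z>0$. As $a\to\infty$, $a^{1+\gamma}\Psi_\gamma(a)$ converges to (2.13). That function is positive for $z<y_\alpha/\varphi$ and negative for $z>y_\alpha/\varphi$, which proves (iii). □

**Corollary 2.1.** *Assume (F) and consider (1.1) with $k=c_r(1-t^2)^r_+$. If $\max(\gamma_0,\gamma_1)>\gamma^*$, then $P(M_n)\to0$. If $\gamma_0,\gamma_1\in[-1,\gamma^*)$, then $P(M_n)\to1$ if and only if*

$$I\,nh-\log n+\nu\log\log n\to\infty,$$

*where $\nu=1/2$ for $r=1$ and $\nu=1$ for $r\ge2$.*

*Proof.* Combine Theorems 2.1 and 2.2. The displayed condition is equivalent to $nm^{-\nu}e^{-Im}\to0$. □

The tail restriction persists without (F). The next proof uses a convolution inequality, in the spirit of Drasin and Shea [17].

**Theorem 2.3.** *Let the estimator be as in Corollary 2.1, let $F$ be any distribution function, and suppose also that $h_{n+1}/h_n\to1$. If $\liminf P(M_n)>0$, then*

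$$\int_{(0,1)}(u(1-u))^\gamma\,dQ(u)<\infty\qquad\text{for every }\gamma>\gamma^*.$$

*In particular, $E|X_1|^s<\infty$ for every $s>0$ with $s\gamma^*<1$. If $\gamma^*<0$, then $F$ has bounded support.*

*Proof.* By reflection we treat only the lower tail. For $x>a$ and $0<\varepsilon<x-a$, put

$$g(s)=\sup_{|t|\le\varepsilon}L(x-s+t).$$

This function is bounded and vanishes outside an interval $[s_0,s_1]\subset(0,\infty)$. We claim that

$$\int g(u/b)\,dQ(u)\ge0\qquad\text{for all small }b>0.\tag{2.16}$$

Suppose that (2.16) fails along $b_j\to0$. Choose $n_j\to\infty$ with $h_{n_j}/b_j\to1$. By (2.8), with probability tending to one along $n_j$,

$$L\Big(\frac{p-G_n(u)}h\Big)\le g(u/b_j)\quad\text{for all }u\text{ and all }p\text{ with }|p/h-x|\le\varepsilon/2.$$

By (2.7), $\hat Q_n$ then decreases on an interval inside $[ah,1-ah]$. This contradicts the hypothesis and proves (2.16).

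Let $\beta=\inf\{\gamma:\int_{(0,1/2]}u^\gamma dQ<\infty\}$. We first show that $\beta<\infty$. For small $\varepsilon$, (2.12) gives $0<s'<s''$ such that $g\le-c1_{(s',s'']}+C1_{(s'',s_1]}$. Then (2.16) yields

$$dQ\big((s'b,1/2]\big)\le C\,dQ\big((s''b,1/2]\big)$$

for all small $b$. By iteration, $dQ((b,1/2])$ grows at most polynomially in $1/b$. Hence $\beta<\infty$.

Suppose that $\beta>\gamma^*$. By Theorem 2.2, we can choose $x>a$ with $\Psi_\beta(x)<0$. Then choose $\varepsilon$ so that $\int g(s)s^{-1-\gamma}ds\le-c$ for all $\gamma$ near $\beta$. Multiply (2.16) by $b^{\gamma-1}$ and integrate over $[\delta,b_0]$, with $b_0$ small and fixed. This gives

$$\int u^\gamma\Big(\int_{u/b_0}^{u/\delta}g(s)s^{-1-\gamma}ds\Big)dQ(u)\ge0.$$

The inner integral is bounded. It vanishes unless $s_0\delta\le u\le s_1b_0$, and it is at most $-c$ for $s_1\delta\le u\le s_0b_0$. With $N(\delta)=\int_{[\delta,s_0b_0]}u^\gamma dQ$, we obtain

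$$cN(s_1\delta)\le C\big[N(s_0\delta)-N(s_1\delta)\big]+C,$$

with constants uniform in $\gamma$ near $\beta$.

For $\gamma<\beta$ we have $N(\delta)\to\infty$ as $\delta\to0$. So $N(s_0\delta)\ge(1+c/(2C))N(s_1\delta)$ for small $\delta$. By iteration, $N(\delta)\ge c_\gamma\delta^{-2\eta}$, where $\eta>0$ does not depend on $\gamma$. Consequently

$$\int_{(0,1/2]}u^{\gamma+\eta}dQ\ge\delta^\eta N(\delta)\to\infty,$$

so $\beta\ge\gamma+\eta$. Letting $\gamma\uparrow\beta$ gives a contradiction. Thus $\beta\le\gamma^*$.

For $\gamma>\max(\gamma^*,0)$, finiteness of the integral implies $|Q(u)|\le C(u(1-u))^{-\gamma}$, which gives the moments. If $\gamma^*<0$, we may take $\gamma=0$, which gives bounded support. □

A finite critical index is not a necessary price of bias reduction. Say that $L$ has order $2d$ if $\ell_2=\dots=\ell_{2d-2}=0\ne\ell_{2d}$. The classical kernels of this order [18] have $2d-2$ sign changes.

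**Corollary 2.2.** *Let $L$ satisfy (K) and have order $2d\ge4$, with exactly $2d-2$ sign changes. If $d$ is odd, every $\gamma\ge-1$ is safe. If $d$ is even, every sufficiently large $\gamma$ is unsafe.*

*Proof.* Let $\pm t_1,\dots,\pm t_{d-1}$ be the sign changes, and put $\Pi(t)=\prod(t^2-t_i^2)$. The product $L\Pi$ has constant sign. This sign is $(-1)^{d-1}$, because $\int L\Pi=\Pi(0)$.

For $j\ge d$, interpolate $s^j$ at the nodes $0,t_1^2,\dots,t_{d-1}^2$. This gives $t^{2j}=P(t^2)+t^2\Pi(t)\Delta(t)$, where $\deg P\le d-1$, $P(0)=0$ and the divided difference $\Delta$ is positive. Hence $(-1)^{d-1}\ell_{2j}>0$.

The expansion (2.14) also holds for this $L$. For even $d$ it tends to $-\infty$ as $\gamma\to\infty$. For odd $d$ and $\gamma\ge-1$ it is at least $1$. In that case $L\ge0$ near $\pm A$, so the bound extends to $x=A$ and (2.2) holds for every $\rho\ge0$. □

## 3. Examples

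The study in [7] uses normal, exponential, Weibull and Burr populations, and takes its range of $\varphi$ from the Epanechnikov kernel. Its interval $(\varphi h,1-\varphi h)$ contains ours, so our negative results apply there too. In this section $a=1+\varphi$.

Table 1 gives approximate roots of (2.15). They are illustrative and are not used in any proof.

**Table 1.** Approximate critical tail index $\gamma^*$.

| Kernel | $\varphi=1$ | $\varphi=1.5$ | $\varphi=2$ |
|---|---|---|---|
| Epanechnikov | −0.18 | −0.16 | −0.15 |
| Biweight | 0.42 | 0.42 | 0.42 |

The normal, exponential and Weibull laws have upper index $0$, and a Burr (type XII) law has a positive upper index. With the Epanechnikov kernel, therefore, $P(M_n)\to0$ for all four. This holds for every $\alpha$ and every bandwidth with $h\to0$ and $nh\to\infty$, including the rate $n^{-1/7}$ derived in [7].

With the biweight kernel and $h\asymp n^{-1/7}$, we have $P(M_n)\to1$ for every $\alpha$ under the normal law, the exponential law, and Weibull laws of shape at least one. For a Burr law of upper index $1/3$, Table 1 indicates that this index is safe at the listed shifts. By Theorem 2.2(ii), it becomes unsafe once $\varphi$ is large enough.

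## 4. Conclusions

For the kernels $c_r(1-t^2)^r_+$ and populations satisfying (F) with tail indices at least $-1$, two thresholds decide whether the skewed estimator is asymptotically monotone. The bandwidth threshold has order $(\log n)/n$, and the usual bandwidths exceed it. The tail threshold $\gamma^*$ cannot be avoided by tuning the bandwidth, and Theorem 2.3 shows that it constrains irregular populations as well.

On the largest untruncated interval, the biweight kernel tolerates normal and exponential tails, while the Epanechnikov kernel does not. Increasing $\varphi$ eventually makes every positive tail index unsafe. In contrast, kernels of orders $6,10,\dots$ with the minimal number of sign changes have no upper tail threshold.

We have not treated the boundary case $\gamma=\gamma^*$. For discontinuous $L$ we have found the exact bandwidth condition, but not the limiting probability inside the critical window.
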